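# The Simulation Cost of Nuisance Parameters in Likelihood-Free Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we hold $m$ observations from a black-box model with $p$ parameters, and may run its simulator $n$ times at parameter values of our choosing. We wish to estimate one parameter, the signal strength, while the others are unknown. For a mixture of two fixed simulators, Gerber, Jiang, Polyanskiy and Sun found a trade-off governed by the product $nm$ and the effective dimension $D$ of a kernel. We (a) determine the minimax error for the signal strength, up to constants, for every $p$ and every kernel spectrum, when the simulator has a well-conditioned affine embedding and $n$ exceeds a burn-in; (b) do the same for the whole parameter vector over a nonlinear class; and (c) show that for flat spectra the burn-in $p^2+p\sqrt D$ is optimal up to a factor $\log(2p)$. The lower bounds allow fully adaptive simulation. Nuisance parameters create two new trade-offs, governed by $n^2m$ and $n^3m$. Their cost is additive when the simulations may depend on the observed data, and multiplicative otherwise.

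## 1 Likelihood-Free Inference with Nuisance Parameters

In likelihood-free inference (LFI), a model $\{P_x\}$ is available only through a simulator, and we use simulated draws to learn about the parameter $\theta$ behind an observed sample $Z\sim P_\theta^{\otimes m}$. Both simulations and experiments are expensive. The basic statistical question is how many of each are needed.

Non-asymptotic minimax answers are known when there are finitely many simulators [2, 3, 4, 5]. Gerber, Jiang, Polyanskiy and Sun [1] moved this theory towards particle physics by letting the data be a mixture of a background and a rare signal. In their model, the background can be sampled exactly. In an experiment it depends on unknown detector and theory parameters, so the analyst must also find out where to run the simulator. Methods that choose their simulations sequentially often do better in benchmarks [6], but recent theory for neural LFI analyzes one-shot designs [7].

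**Contributions** We determine the cost of these unknown parameters. In the units of Section 1.1, the minimax squared errors for the whole parameter and for the signal strength are, after a burn-in,

$$
r_\theta=1\wedge\frac1N\Big(\tau+\frac{p^2D}{\bar n}\Big),\qquad
r_\nu=1\wedge\Big[\Big(1+\frac D{\bar n}\Big)\Big(\frac1N+\frac p{\bar n}\,r_\theta\Big)\Big].\tag{1}
$$

A kernel algorithm attains these rates with only a covariance bound on the noise. The matching lower bounds rest on an inequality for the Fisher information that adaptive queries can extract from an unknown simulator (Lemma C.1). A stopped version of this inequality shows that order $p^2$ simulations can be necessary even with unlimited real data.

### 1.1 The Simulation-Experimentation Trade-off

Let $\epsilon$ be the maximum mean discrepancy (MMD) produced by a unit change of the parameter. Let $\lambda_1\ge\lambda_2\ge\dots$ be the spectrum of an operator that bounds the covariance of the kernel features. Section 2.1 makes both precise. Put

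$$
\bar n=\frac{n\epsilon^2}{\lambda_1},\quad \bar m=\frac{m\epsilon^2}{\lambda_1},\quad N=\bar n\wedge\bar m,\quad D=\frac{\|\lambda\|_2^2}{\lambda_1^2},\quad \tau=\frac{\lambda_1+\dots+\lambda_p}{\lambda_1}.
$$

Note that $D\ge1$ and $1\le\tau\le p$.

Mixed likelihood-free hypothesis testing (mLFHT) asks whether $\nu=0$ or $\nu\ge\delta$, given data from $(1-\nu)P_X+\nu P_Y$ and simulations from $P_X$ and $P_Y$. By [1], a constant level of error is achievable when

$$
N\gtrsim1/\delta^2\qquad\text{and}\qquad\bar nN\gtrsim D/\delta^2.\tag{2}
$$

The second condition lets simulations substitute for observations.

### 1.2 Signal Strength under Unknown Systematics

Let $\mathbb B$ be the unit ball of $\mathbb R^p$, and let $(P_x)_{x\in2\mathbb B}$ be an unknown family of distributions. The truth is $\theta=(\nu,\eta)\in\mathbb B$, where $\nu\in\mathbb R$ is the signal strength and $\eta\in\mathbb R^{p-1}$ is a nuisance parameter.

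A *procedure* observes $Z\sim P_\theta^{\otimes m}$. For $t=1,\dots,n$ it then chooses $x_t\in2\mathbb B$ and receives a fresh draw from $P_{x_t}$. Each choice may depend on everything seen so far and on internal randomness. The procedure has no access to the simulator's gradients or random seeds. We call it *amortized* if its queries do not depend on $Z$. They may still depend on earlier simulations.

## 2 The Likelihood-Free Estimator

We define the classes of simulators in Section 2.1 and the estimator in Section 2.2.

### 2.1 Kernel Embeddings and Classes of Simulators

We identify a draw $X$ with its feature $K(X,\cdot)$ in a reproducing kernel Hilbert space $\mathcal H$, which we take to be separable and infinite-dimensional. Let $F(x)$ be the mean feature under $P_x$, so that $\mathrm{MMD}(P_x,P_y)=|F(x)-F(y)|$.

Fix a positive semidefinite trace-class operator $\Sigma$ on $\mathcal H$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. Fix also $0<\epsilon^2\le\lambda_1$ and a condition number $\kappa\ge16$. Let $\mathcal S$ be the set of all families of distributions on $\mathcal H$ such that:

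1. $\mathrm{Cov}(P_x)\preceq\Sigma$ for all $x\in2\mathbb B$;
2. $F$ is differentiable on $2\mathbb B$, with $\|F'(x)\|\le\kappa\epsilon$ and $\|F'(x)-F'(y)\|\le\kappa\epsilon|x-y|$;
3. $\langle F'(x)(x-y),F(x)-F(y)\rangle\ge\epsilon^2|x-y|^2$ for all $x,y\in\mathbb B$.

The first condition follows from the bounded density assumption of [1] when $\int K(z,z)\,\mu(dz)<\infty$. Indeed, if every $P_x$ has $\mu$-density at most $C$, we may take $\Sigma=C\int K(z,\cdot)\otimes K(z,\cdot)\,\mu(dz)$. Its eigenvalues are $C$ times those of the kernel. The third condition says that the negative gradient of $x\mapsto\mathrm{MMD}^2(P_x,P_y)$ points towards $y$.

Let $\mathcal A\subseteq\mathcal S$ be the subclass on which $F(x)=F_0+Ax$ is affine. There, conditions 2 and 3 say that the singular values of $A$ lie in $[\epsilon,\kappa\epsilon]$. Mixtures have affine embeddings, and so do linearly interpolated templates, a common model of systematics [8].

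**Remark 2.1.** In the affine case, twice a draw at $x/2$ minus a draw at $0$ has mean $F(x)$ and covariance at most $5\Sigma$. Queries in $\mathbb B$ therefore suffice. In particular, our upper bounds cover the mixture of [1], with $p=1$ and mixing weight $(1+\theta)/2$.

### 2.2 Estimator

Fix a probe length $h\in(0,1]$ and a batch size $b$. We use three estimates at a point $x\in\mathbb B$. Each is computed from fresh draws every time it is called.

- The *residual* $\widehat r(x)$ is the mean of $b$ draws from $P_x$ minus the mean of $b$ unused observations.
- The *witness* in direction $u$ is $\widehat f(x,u)=\frac{|u|}{2h}(\bar Y^+-\bar Y^-)$, where $\bar Y^\pm$ is the mean of $b$ draws at $x\pm hu/|u|$. We set $\widehat f(x,0)=0$.
- The *Jacobian* is $\widehat J(x)=\frac p{2hb}\sum_{i=1}^b(Y_i^+-Y_i^-)U_i^\top$. Here the $U_i$ are independent and uniform on the unit sphere, and $Y_i^\pm\sim P_{x\pm hU_i}$.

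> **Algorithm 1.** Start from $\theta_0=u_0=0$, with a constant step size $\gamma$.
>
> **Phase 1: Locate the data.** Iterate $\theta_t=\Pi_{\mathbb B}\big(\theta_{t-1}-\gamma\widehat J(\theta_{t-1})^*\,\widehat r(\theta_{t-1})\big)$. Call the result $\widehat\theta$.
>
> **Phase 2: Learn a witness that ignores the nuisance.** Iterate $u_t=u_{t-1}-\gamma\big(\widehat J(\widehat\theta)^*\widehat f(\widehat\theta,u_{t-1})-e_1\big)$. Call the result $\widehat u$.
>
> **Phase 3: Inference.** Output $\widehat\nu=\langle\widehat\theta,e_1\rangle-\langle\widehat f(\widehat\theta,\widehat u),\widehat r(\widehat\theta)\rangle$.

The probe lengths, batch sizes and numbers of rounds are given in Appendix B. The amortized version skips Phase 1 and sets $\widehat\theta=0$. Only inner products of features are needed, so the algorithm runs on kernel evaluations.

**Bias cancellation** In the affine case, the conditional bias of $\widehat\nu$ is $\langle e_1-A^*A\widehat u,\widehat\theta-\theta\rangle$. Cauchy–Schwarz would bound it by the product of two estimation errors. However, the noise in $\widehat u$ is spread over all $p$ directions and comes from fresh simulations, which reduces the squared bias by a further factor of $p$. Our lower bound shows that no other correction improves on this rate.

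## 3 Minimax Rates of Estimation

For a class $\mathcal C$, let $\mathcal R_\theta(\mathcal C)$ be the infimum of all $\delta^2$ for which some procedure achieves $|\widehat\theta-\theta|\le\delta$ with probability at least $0.9$, for every simulator in $\mathcal C$ and every $\theta\in\mathbb B$. Define $\mathcal R_\nu(\mathcal C)$ in the same way for $\nu$, and $\mathcal R_\nu^{\rm am}(\mathcal C)$ by allowing only amortized procedures. In addition to (1), put

$$
r_\nu^{\rm am}=1\wedge\Big[\Big(1+\frac D{\bar n}\Big)\Big(\frac1N+\frac p{\bar n}\Big)\Big],\qquad n_0=p^2+p\sqrt D.
$$

All constants depend only on $\kappa$.

### 3.1 Upper Bounds

**Theorem 3.1.** *There is a constant $C$ such that the following hold.*

*(a) If $\bar n\ge Cp^2\log(2p)$, then $\mathcal R_\theta(\mathcal S)\lesssim r_\theta$.*

*(b) If $\bar n\ge Cn_0\log(2p)$, then $\mathcal R_\nu(\mathcal A)\lesssim r_\nu$ and $\mathcal R_\nu^{\rm am}(\mathcal A)\lesssim r_\nu^{\rm am}$.*

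*(c) If $\bar n\ge Cp(p^2+D)\log(2p)$ and $\bar m\ge p^2$, then $\mathcal R_\nu(\mathcal S)\lesssim1/N$.*

An estimate of $\nu$ within $\delta/3$ gives a test of $\nu=0$ against $\nu\ge\delta$ that is valid for every $\eta$. Taking the median of $O(\log(1/\alpha))$ independent repetitions reduces the error probability to $\alpha$.

### 3.2 Lower Bounds

**Theorem 3.2.** *For every $\Sigma$ the following hold.*

*(a) If $\bar n\ge p^2$, then $\mathcal R_\theta(\mathcal A)\gtrsim r_\theta$.*

*(b) If $\bar n\ge n_0$, then $\mathcal R_\nu(\mathcal A)\gtrsim r_\nu$ and $\mathcal R_\nu^{\rm am}(\mathcal A)\gtrsim r_\nu^{\rm am}$.*

*(c) There are universal constants $L\in\mathbb N$ and $c>0$ with the following property. If $\lambda_{Lp}\ge\lambda_1/2$ and $\bar n\le cn_0$, then $\mathcal R_\theta(\mathcal A)\gtrsim1$ and $\mathcal R_\nu(\mathcal A)\gtrsim1/p$ for every $m$.*

The hard instances have Gaussian features. The lower bounds thus concern the covariance classes of Section 2.1, and we do not claim them for the smaller bounded density classes.

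### 3.3 Tightness of Theorems 3.1 and 3.2

Parts (a) and (b) of the two theorems match up to constants. For rare signals, part (c) of Theorem 3.2 completes the description of the feasible region.

**Corollary 3.3.** *Suppose that $\lambda_{Lp}\ge\lambda_1/2$ and $\delta^2\le c/p$, for a small enough constant $c$. To estimate $\nu$ within $\delta$ over $\mathcal A$, it is necessary that*

$$
\bar n\gtrsim p^2+p\sqrt D,\qquad N\gtrsim\frac{1+D/\bar n}{\delta^2},\qquad
\frac{\bar n}p\vee\frac{\bar n^2N}{p^3D}\gtrsim\frac{1+D/\bar n}{\delta^2}.
$$

*With larger constants and a factor $\log(2p)$ in the first condition, these conditions are sufficient.*

**New trade-offs** Suppose that $\bar m\le\bar n$ and $\bar n\ll p\delta^{-2}(1+D/\bar n)$. Beyond the burn-in, the conditions become

$$
\bar m\gtrsim\frac1{\delta^2},\qquad \bar n\bar m\gtrsim\frac D{\delta^2},\qquad \bar n^2\bar m\gtrsim\frac{p^3D}{\delta^2},\qquad \bar n^3\bar m\gtrsim\frac{p^3D^2}{\delta^2}.
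$$

The first two are (2), and the last two are caused by the nuisance. Both new constraints can be the binding one. For large $p$, the third binds at $(D,\bar n,\delta^2)=(p^2,p^{9/4},p^{-3/2})$, and the fourth binds at $(p^4,p^{13/4},p^{-7/4})$.

**Dependence on $p$** Once $\bar n\gtrsim p^2\log(2p)+p^{3/2}\sqrt D$, the rate $r_\nu$ is the same as with no nuisance parameters. This extra budget depends on neither $\delta$ nor $m$. Amortized procedures instead need $\bar n\gtrsim p/\delta^2$ for small $\delta$.

**The burn-in** Take a flat spectrum with $D=Lp$, and let $m\ge n$. Then $\mathcal R_\theta$ is bounded below by a constant while $\bar n\le cp^2$. It has fallen to $O(1/p)$ by $\bar n=Cp^2\log(2p)$.

**Dependence on conditioning** A nuisance parameter with a small effect might seem harmless. The next result shows that the bound on the condition number cannot be dropped.

**Proposition 3.4.** *Let $D\ge L$, $p=2$ and $\sigma\in(0,1]$. Consider the simulators that satisfy condition 1 and have $F(x)=F_0+A\,\mathrm{diag}(1,\sigma)x$, where the singular values of $A$ lie in $[\epsilon,\kappa\epsilon]$. If $\sigma^4\bar nN\le D$, then $\mathcal R_\nu\gtrsim\sigma^2$ over this class.*

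If the simulator were known, least squares would have squared error $O(1/\bar m)$ for $\nu$, for every $\sigma$. With a black-box simulator, a single systematic of size $\sigma\asymp\delta$ raises the second requirement in (2) to $\bar nN\gtrsim D/\delta^4$.

### 3.4 Relation to Prior Results

**Likelihood-Free Hypothesis Testing** For $p=1$ and small $\delta$, the condition $r_\nu\lesssim\delta^2$ is (2). The observation that a witness learned at separation $\epsilon$ can resolve a signal of size $\epsilon\delta$ is from [1], and it motivates our use of probe lengths that do not shrink with $\delta$. The product law was established in [2] and extended in [3, 5]. Jia and Polyanskiy [4] found other exponents for $\ell_q$ bodies, caused by the geometry of the class of distributions. These results do not involve a simulator with continuous nuisance parameters.

**Simulated Moments** Estimation by matching simulated moments goes back to [9], and its MMD version is studied in [10]. Ruppert [11] finds the root of a noisy vector function using an estimated Jacobian. Forneron [12] pairs a smoothed Jacobian with unsmoothed moments, so that smoothing does not move the solution, and proves finite-sample guarantees. Phase 1 combines these ideas with the spherical estimator of [13]. To our knowledge, matching upper and lower bounds in $p$, the spectrum, $n$ and $m$ were not previously known.

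**Orthogonalization** Phase 3 is a one-step correction with a Neyman-orthogonal score [14]. Estimating different nuisance components on separate samples to reduce the remainder is an idea of Newey and Robins [15].

**Adaptive Lower Bounds** We use integration by parts in the manner of the van Trees inequality [16]. Quadratic dependence on dimension is known in derivative-free optimization with scalar feedback [17]. That result does not give Theorem 3.2(c), because a simulation returns an entire vector.

## 4 Conclusion

We determined how simulations and observations trade off when a signal strength must be estimated in the presence of nuisance parameters (Theorems 3.1 and 3.2). The additional error is the product of the errors in locating the data and in orthogonalizing the witness, divided by $p$. This term produces the $n^2m$ and $n^3m$ laws of Corollary 3.3. It also quantifies the benefit of simulating after seeing the data. All proofs are in the Appendix.

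---

# Appendix

## A Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\kappa$. The constants $c,C$ may change between lines. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The adjoint of $J$ is $J^*$, and $\Pi_E$ is the projection onto $E$. We split a query as $x=(x^{(1)},x')\in\mathbb R\times\mathbb R^{p-1}$.

## B Proof of Theorem 3.1

### B.1 Technical Tools

Average the observations in groups of $\lceil\lambda_1/\epsilon^2\rceil$, do the same for simulations at a common parameter value, and divide by $\epsilon$. At the cost of constant factors, this reduces us to $\epsilon=\lambda_1=1$, $n=\bar n$ and $m=\bar m$. If a claimed bound is at least a constant, the estimate $0$ attains it. We may therefore assume that $N$ exceeds a large constant.

Let $\xi,\xi'$ be independent and centered, with covariances at most $a\Sigma$ and $a'\Sigma$. For $f\in\mathcal H$ and linear $J:\mathbb R^p\to\mathcal H$,

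$$
\mathbb E\langle\xi,f\rangle^2\le a|f|^2,\qquad \mathbb E\langle\xi,\xi'\rangle^2\le aa'D,\qquad \mathrm{tr}(J^*\Sigma J)\le\|J\|^2\tau.\tag{3}
$$

The second bound holds because its left side is the trace of the product of the two covariances. The third holds because $JJ^*$ is at most $\|J\|^2$ times a projection of rank $p$.

By the divergence theorem, $\mathbb E\widehat J(x)$ equals the average $J_h(x)$ of $F'$ over $x+h\mathbb B$. Hence $\|J_h(x)\|\le\kappa$ and $\|J_h(x)-F'(x)\|\le\kappa h$.

**Lemma B.1.** *Let $\widehat J=\widehat J(x)$ have batch size $b$. Let $Y\in\mathcal H$ be independent of $\widehat J$, with mean $r$ and covariance at most $a\Sigma$. Then $\widehat J^*Y$ has mean $J_h^*r$, and*

$$
\mathrm{Cov}(\widehat J^*Y)\preceq aJ_h^*\Sigma J_h+\frac{Cp}{h^2b}\big(|r|^2+aD\big)I_p.
$$

*Proof.* The conditional mean given $Y$ is $J_h^*Y$, whose covariance is bounded by the first term. Given $Y$, the vector $\widehat J^*Y$ is an average of $b$ independent copies of $\frac p{2h}\langle Y^+-Y^-,Y\rangle U$. By (3),

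$$
\mathbb E\big[\langle Y^+-Y^-,Y\rangle^2\mid U\big]\le(2\kappa h)^2(|r|^2+a)+2(|r|^2+aD).
$$

Since $\mathbb EUU^\top=I_p/p$, the expected conditional covariance is bounded by the second term. ∎

### B.2 Phase 1

Take $h=1/(2\kappa^2)$. Conditions 2 and 3 give

$$
\langle J_h(x)(x-\theta),F(x)-F(\theta)\rangle\ge\tfrac12|x-\theta|^2\qquad\text{for }x\in\mathbb B.
$$

In round $t$, use batch size $b_t\ge p^2$ for the Jacobian and $N_t$ for the residual. Projection onto $\mathbb B$ does not increase the distance to $\theta$. Expanding the square and applying Lemma B.1 with $a=2/N_t$ yields

$$
\mathbb E|\theta_t-\theta|^2\le(1-\gamma+C\gamma^2)\,\mathbb E|\theta_{t-1}-\theta|^2+\frac C{N_t}\Big(\tau+\frac{p^2D}{b_t}\Big).
$$

Choose $\gamma\le\kappa^{-2}$ small enough that the first factor is at most $\rho^3:=1-\gamma/2$. Let $T\lesssim\log N$ satisfy $\rho^{3T}\le1/N$, and set

$$
N_t=\lceil c\rho^{T-t}N\rceil,\qquad b_t=p^2+\lceil c\rho^{T-t}n\rceil,\qquad c=(1-\rho)/30.
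$$

Unrolling the recursion gives

$$
\mathbb E|\theta_T-\theta|^2\lesssim\frac1N+\frac1N\Big(\tau+\frac{p^2D}n\Big)\sum_{j\ge0}\rho^{3j}\rho^{-2j}.
$$

Since also $|\theta_T-\theta|\le2$, we obtain

$$
\mathbb E|\widehat\theta-\theta|^2\lesssim r_\theta.\tag{4}
$$

This phase uses at most $T+N/30\le m/2$ observations. It uses at most $T(2p^2+3)+n/10$ simulations, which is at most $n/3$ when $n\ge Cp^2\log(2p)$. Markov's inequality proves part (a).

### B.3 Phase 2

Condition on Phase 1. Put $J=F'(\widehat\theta)$, $G=J^*J$ and $u^\star=G^{-1}e_1$. Letting $y\to x$ in condition 3, and using continuity at the boundary, shows that $I\preceq G\preceq\kappa^2I$. In particular $|u^\star|\le1$.

For part (b), set $\iota=0$ and $h=1$. For part (c), set $\iota=1$ and $h=1/(8\kappa^2\sqrt p)$. In both cases the hypothesis implies that $Q:=h^2n/n_0$ is at least a large multiple of $\log(2p)$. Define

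$$
\psi(b)=\frac p{h^2b}\Big(1+\frac D{h^2b}\Big).
$$

The witness $\widehat f(\widehat\theta,u)$ has covariance at most $|u|^2\Sigma/(h^2b)$. Its mean $f(u)$ satisfies

$$
|f(u)|\le\kappa|u|,\qquad |f(u)-Ju|\le\iota\kappa h|u|.\tag{5}
$$

Use batch size $b_t\ge n_0/h^2$ for both estimates in round $t$, so that $p\psi(b_t)\le2$. Write $z_t=u_t-u^\star$. By (5) and Lemma B.1,

$$
z_t=(I-\gamma G)z_{t-1}-\gamma d_t-\gamma\zeta_t,\tag{6}
$$

where $d_t$ is determined by the past, $\zeta_t$ is a martingale difference, and

$$
|d_t|\le2\iota\kappa^2h|u_{t-1}|\le\tfrac14(1+|z_{t-1}|),\qquad
\mathrm{Cov}(\zeta_t\mid\text{past})\preceq C\psi(b_t)|u_{t-1}|^2I_p.
$$

We first bound the iterates. The conditional mean of $z_t$ has norm at most $(1-3\gamma/4)|z_{t-1}|+\gamma/4$. By convexity of the square,

$$
\mathbb E|z_t|^2\le(1-3\gamma/4)\,\mathbb E|z_{t-1}|^2+\gamma/12+C\gamma^2\big(1+\mathbb E|z_{t-1}|^2\big).
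$$

If $\gamma$ was chosen small enough, induction gives $\mathbb E|z_t|^2\le1$. Hence $\mathbb E|u_t|^2\le4$.

Now fix $v\in\mathbb R^p$ and unroll (6) over $T$ rounds. Minkowski's inequality for the $d_t$ and orthogonality of the $\zeta_t$ give

$$
\mathbb E\langle z_T,v\rangle^2\lesssim|v|^2\Big((1-\gamma)^{2T}+\iota h^2+\sum_{t\le T}(1-\gamma)^{2(T-t)}\psi(b_t)\Big).
$$

We have $p\psi(n)\ge(p^4+p^2D)/(h^2n)^2\ge1/(2Q^2)$. So we can choose $T\lesssim\log(2pQ)$ with $(1-\gamma)^{2T}\le\psi(n)$. Take $b_t=\lceil n_0/h^2+c\rho^{T-t}n\rceil$, with $c$ as in Phase 1. Then $\psi(b_t)\lesssim\rho^{-2(T-t)}\psi(n)$. Since $(1-\gamma)^2\le\rho^3$,

$$
\mathbb E\langle\widehat u-u^\star,v\rangle^2\lesssim\big(\psi(n)+\iota h^2\big)|v|^2.\tag{7}
$$

This phase uses $4\sum_tb_t\le8Tn/Q+2n/15\le n/3$ simulations and no observations.

### B.4 Phase 3

Use batch size $\lfloor n/9\rfloor$ for the witness and $\lfloor N/9\rfloor$ for the residual. Put $\Delta=\widehat\theta-\theta$. Then $|F(\widehat\theta)-F(\theta)-J\Delta|\le\iota\kappa|\Delta|^2$.

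Condition on the first two phases. By (5), the mean of $\widehat\nu-\nu$ is

$$
-\langle\widehat u-u^\star,G\Delta\rangle+O\big(\iota|\widehat u|(h|\Delta|+|\Delta|^2)\big).
$$

By (3), its variance is at most a constant times

$$
|\widehat u|^2\Big(\frac{|\Delta|^2}{h^2n}+\frac1N+\frac D{h^2nN}\Big).
$$

Average over Phase 2, using (7) with $v=G\Delta$. This gives

$$
\mathbb E\big[(\widehat\nu-\nu)^2\mid\widehat\theta\big]\lesssim\frac1N\Big(1+\frac D{h^2n}\Big)+\psi(n)|\Delta|^2+\iota\big(h^2|\Delta|^2+|\Delta|^4\big).\tag{8}
$$

For part (b), insert (4) into (8) and apply Markov's inequality. For the amortized version, use $|\Delta|\le1$ instead.

In part (c) we have $D/(h^2n)\lesssim1$ and $\psi(n)+h^2\lesssim1/p$. By (4), $|\Delta|^2\lesssim p/N$ with probability at least $0.95$. On this event, the right side of (8) is $O(1/N+p^2/N^2)=O(1/N)$. Markov's inequality completes the proof. ∎

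## C Proof of Theorem 3.2

### C.1 Information Theoretic Tools

Let $I$ be a finite set, and let $M_i\sim\mathcal N(0,s_iI_q)$, $i\in I$, be independent. At finitely many times $t=1,2,\dots$ we observe

$$
y_{t,i}=\langle M_i,u_t\rangle+\xi_{t,i},\qquad i\in I,\tag{9}
$$

with independent standard normal noise. Let $\mathcal F_t$ be generated by the observations up to time $t$. Suppose that $u_t\in\mathbb R^q$ and $g_t\in\mathbb R^r$ are bounded and $\mathcal F_{t-1}$-measurable. Define

$$
W_t=\mathbb E\Big[\sum_{i\in I}\sum_{l\le t}\xi_{l,i}M_ig_l^\top\Bigm|\mathcal F_t\Big],\qquad
\Gamma_{t,i}=\min_{H\in\mathbb R^{q\times r}}\Big\{\sum_{l\le t}|g_l-H^\top u_l|^2+\frac{\|H\|_F^2}{s_i}\Big\}.
$$

Taking $H=0$ shows that $\Gamma_{t,i}\le\sum_{l\le t}|g_l|^2$.

**Lemma C.1.** *The process $W_t$ is a martingale. Let $T$ be a stopping time, and let $a,b$ be constants such that $\sum_{t\le T}|u_t|^2\le a$ and $\max_i\Gamma_{T,i}\le b$ almost surely. Then*

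$$
\mathbb E\|W_T\|_F^2\le18\,ab\sum_{i\in I}s_i^2.
$$

*Proof.* By Bayes' rule, the $M_i$ are independent Gaussians given $\mathcal F_t$, with covariances $(s_i^{-1}I_q+\sum_{l\le t}u_lu_l^\top)^{-1}$. Adaptivity does not affect this formula, because each $u_l$ is a function of the observations.

Fix a row $i$ and drop its index. Put $R_t=\sum_{l\le t}\xi_lg_l$. Given $\mathcal F_t$, this is an affine function of $M$. Hence $(M,R_t,y_t)$ is jointly Gaussian given $\mathcal F_{t-1}$, independently across rows. Let $\zeta_t$ be $y_t$ standardized by its conditional mean and variance. Set

$$
\alpha_t=\mathrm{Cov}(M,\zeta_t\mid\mathcal F_{t-1}),\qquad \beta_t=\mathrm{Cov}(R_t,\zeta_t\mid\mathcal F_{t-1}).
$$

Write $\widehat M_t$ and $\widehat R_t$ for the means of $M$ and $R_t$ given $\mathcal F_t$. Gaussian conditioning gives

$$
\widehat M_t=\sum_{l\le t}\alpha_l\zeta_l,\qquad \widehat R_t=\sum_{l\le t}\beta_l\zeta_l,\qquad \mathrm{Cov}(M,R_t\mid\mathcal F_t)=-\sum_{l\le t}\alpha_l\beta_l^\top,
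$$

and $\mathrm{Cov}(R_t\mid\mathcal F_t)=\sum_{l\le t}(g_lg_l^\top-\beta_l\beta_l^\top)$.

The posterior covariance of $M$ is at most $sI_q$, and the conditional variance of $y_t$ is at least $1$. Therefore $|\alpha_t|\le s|u_t|$. Next, let $X=\sum_{l\le t}u_lg_l^\top$. Since $R_t=\sum_{l\le t}y_lg_l-X^\top M$,

$$
\sum_{l\le t}|\beta_l|^2=\sum_{l\le t}|g_l|^2-\mathrm{tr}\Big[X^\top\Big(s^{-1}I_q+\sum_{l\le t}u_lu_l^\top\Big)^{-1}X\Big]=\Gamma_t.
$$

The last equality follows by completing the square in $H$.

The row contributes $\widehat M_t\widehat R_t^\top-\sum_{l\le t}\alpha_l\beta_l^\top$ to $W_t$. The increment of this contribution is

$$
\zeta_t\big(\widehat M_{t-1}\beta_t^\top+\alpha_t\widehat R_{t-1}^\top\big)+(\zeta_t^2-1)\alpha_t\beta_t^\top.
$$

It has conditional mean zero. Its conditional second moment is at most

$$
2|\widehat M_{t-1}|^2|\beta_t|^2+2|\alpha_t|^2|\widehat R_{t-1}|^2+2|\alpha_t|^2|\beta_t|^2.
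$$

Almost surely, $\sum_{t\le T}|\alpha_t|^2\le s^2a$ and $\sum_{t\le T}|\beta_t|^2\le b$. Doob's inequality then gives $\mathbb E\max_{t\le T}|\widehat M_t|^2\le4s^2a$ and $\mathbb E\max_{t\le T}|\widehat R_t|^2\le4b$. Summing over $t\le T$ and taking expectations gives at most $(8+8+2)s^2ab$. The increments are orthogonal across times and across rows, which proves the lemma. ∎

We use $W$ as a score. Suppose that, for fixed past observations, $u_t$ is affine in a parameter $\omega$. Integrate $M$ out of the likelihood of (9) and differentiate under the integral. The $j$th coordinate of the score is the conditional mean, given all observations, of $\sum_{t,i}\xi_{t,i}\langle M_i,\partial_ju_t\rangle$. Thus the score is the final value of $W$, up to transposition, in each of the following cases:

- $\omega\in\mathbb R^q$, $r=1$ and $\partial_ju_t=g_te_j$;
- $\omega\in\mathbb R^r$, $q=1$ and $\nabla u_t=g_t$.

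The next lemma turns score bounds into bounds on the probability of success.

**Lemma C.2.** *Let $\omega$ have a positive $C^1$ density $f$ whose score $S=\nabla\log f(\omega)$ is integrable. Let $E\neq\{0\}$ be a subspace, and let $z\in E$ be a function of $\Pi_{E^\perp}\omega$. For every $\delta>0$,*

$$
\mathbb P(|\Pi_E\omega-z|\le\delta)\le\frac{\delta\,\mathbb E|\Pi_ES|}{\dim E}.
$$

*Proof.* Condition on $\Pi_{E^\perp}\omega$. The conditional density on $E$ has score $\Pi_ES$. The Lipschitz field $V(y)=(y-z)/(\delta\vee|y-z|)$ on $E$ satisfies $|V|\le1$ and $\mathrm{div}\,V\ge(\dim E/\delta)\mathbb 1\{|y-z|<\delta\}$ almost everywhere. Integration by parts gives $\mathbb E\,\mathrm{div}\,V=-\mathbb E\langle V,\Pi_ES\rangle$. ∎

We apply Lemma C.2 to posteriors, so $E$ and $z$ may depend on the transcript. The score of a posterior is the sum of the prior and likelihood scores.

### C.2 Constructing Hard Instances

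Rescale so that $\lambda_1=1$. We also replace $\epsilon$ by $4\epsilon$ and keep the notation, which changes $\bar n$ and $\bar m$ by a constant factor. Now $\epsilon\le4$, and since $\kappa\ge16$, every affine map with singular values in $[\epsilon/4,4\epsilon]$ is admissible.

We work in eigen-coordinates of $\Sigma$. Unless stated otherwise, a draw from $P_x$ is $F(x)$ plus independent $\mathcal N(0,\lambda_i)$ noise in coordinate $i$.

Each construction is a prior on $(F,\theta)$ under which the instance is admissible with probability at least $0.96$. A procedure with accuracy $\delta$ then succeeds with overall probability at least $0.86$. It therefore suffices to bound the overall success probability by $0.8$. We condition on the procedure's internal randomness and on coordinates that carry only noise.

We use two kinds of random objects.

*Parameters.* Let $\pi_q=\mathcal N(0,I_q/(400q))$. A draw from $\pi_q$ has norm at most $1/2$ with probability at least $0.99$. Its score has second moment $400q^2$.

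*Hidden matrices.* For a finite set $I$ of indices with $\lambda_i>0$, put $D_I=\sum_{i\in I}\lambda_i^2$. A *hidden matrix on $I$* with $q$ columns has independent rows $A_i\sim\mathcal N(0,\lambda_i^2I_q/D_I)$ for $i\in I$, and zero rows elsewhere. Dividing coordinate $i$ by $\sqrt{\lambda_i}$ puts the observations in the form (9), with

$$
s_i=\lambda_i/D_I,\qquad\sum_{i\in I}s_i^2=1/D_I.\tag{10}
$$

Call $I$ *$q$-rich* if $D_I\ge L_0q\max_{i\in I}\lambda_i^2$, where $L_0\ge400$ is a large universal integer. In that case, for a unit vector $v$, the quantity $|Av|^2$ is a weighted average of independent $\chi_1^2$ variables with weights at most $1/(L_0q)$. By Bernstein's inequality, it is within $1/20$ of $1$ except with probability $2e^{-cL_0q}$. A union bound over a $1/4$-net of size at most $9^q$ gives $\|A^\top A-I_q\|\le1/10$ with probability at least $0.99$.

We take $L=40L_0$ and write $\chi=\mathbb 1\{n\le m\}$.

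#### C.2.1 Lower Bound on $N$

Let $F(x)=\epsilon(x-\chi\theta)$ in the first $p$ coordinates. If $\chi=1$, only the simulations carry information about $\theta$. If $\chi=0$, only the observations do. In both cases the experiment is equivalent to observing $\theta_j+\mathcal N(0,\lambda_j/N)$ for $j\le p$.

Take independent priors $\theta_j\sim\mathcal N(0,\lambda_j/(100\tau))$. The posterior is Gaussian, and its covariance has trace $t=\tau/(N+100\tau)$. By Anderson's inequality, a ball has the largest posterior mass when it is centered at the posterior mean. By the Paley–Zygmund inequality, this mass is at most $1-0.99^2/3<0.7$ when the squared radius is $t/100$.

For $\nu$, use the same argument with $\theta=(\nu,0)$ and $\nu\sim\mathcal N(0,1/100)$. We obtain

$$
\mathcal R_\theta\gtrsim1\wedge\frac\tau N,\qquad\mathcal R_\nu\gtrsim1\wedge\frac1N.\tag{11}
$$

#### C.2.2 Lower Bound on $\bar nN$

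Let $I$ be $p$-rich, let $A$ be hidden on $I$, and let $\theta\sim\pi_p$. Take

$$
F(x)=\epsilon A(x-\chi\theta).\tag{12}
$$

In the notation of (9), the observations come first and have $u_t=\epsilon(1-\chi)\theta$ and $g_t=\epsilon(1-\chi)$. The simulations have $u_t=\epsilon(x_t-\chi\theta)$ and $g_t=-\epsilon\chi$. Hence $\sum_t|u_t|^2\lesssim\bar n(1+|\theta|^2)$ and $\sum_tg_t^2=N$.

Apply Lemma C.1 for each fixed $\theta$ and use (10). The posterior score $S_\theta$ satisfies

$$
\mathbb E|S_\theta|^2\lesssim p^2+\bar nN/D_I.\tag{13}
$$

Lemma C.2 with $E=\mathbb R^p$ gives the first of the bounds

$$
\mathcal R_\theta\gtrsim1\wedge\frac{p^2D_I}{\bar nN},\qquad\mathcal R_\nu\gtrsim1\wedge\frac{D_I}{\bar nN}.\tag{14}
$$

For the second, set $\eta=0$, apply the construction to the first parameter alone, and map $\epsilon x'$ isometrically into unused coordinates. This only requires $I$ to be $1$-rich.

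*Proof of Theorem 3.2(a).* If $D<4L_0\tau$, then $p^2D/\bar n\lesssim\tau$ and (11) suffices. Otherwise $\sum_{i>p}\lambda_i^2\ge D-\tau>D/2$, so some finite $I\subseteq\{p+1,p+2,\dots\}$ has $D_I\ge D/2$. On this set $\lambda_i^2\le\lambda_p\le\tau/p$, so it is $p$-rich. Combine (11) and (14). ∎

#### C.2.3 Lower Bound from the Nuisance

Let $k=p-1\ge1$, and draw $w,\eta\sim\pi_k$ independently. On two disjoint blocks of coordinates, define

$$
F(x)=\epsilon\Big(a\big(x^{(1)}+\langle w,x'\rangle\big),\;B(x'-\chi\eta)\Big),\qquad\nu=-\langle w,\eta\rangle.\tag{15}
$$

Here $a$ is a single column and $B$ has $k$ columns. They are independent of each other and of $(w,\eta)$. Suppose that $|a|$ and the singular values of $B$ lie in $[1/2,2]$, and that $|w|,|\eta|\le1/2$. Then $\theta\in\mathbb B$ and the singular values of $F'$ lie in $[\epsilon/4,3\epsilon]$, so the instance is admissible.

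The first block of the real data has mean zero. The likelihood of a transcript is therefore a function of $(a,w)$ times a function of $(B,\eta)$. It follows that $w$ and $\eta$ are independent under the posterior, for every adaptive procedure.

Let $S_w$ and $S_\eta$ be their posterior scores, and put $\mathcal I_w=\mathbb E|S_w|^2$ and $\mathcal I_\eta=\mathbb E|S_\eta|^2$. We claim that

$$
\mathcal R_\nu\gtrsim\frac{k^3}{\mathcal I_w\mathcal I_\eta}.\tag{16}
$$

Let $\mathcal J=\mathbb E[S_wS_w^\top\mid\text{transcript}]$. Let $E$ be spanned by eigenvectors for its $\lceil k/2\rceil$ smallest eigenvalues, each of which is at most $2\,\mathrm{tr}\,\mathcal J/k$. By Markov's inequality and by Lemma C.2 applied to $\eta$, with probability at least $0.98$ we have

$$
\mathrm{tr}\,\mathcal J\le100\,\mathcal I_w\qquad\text{and}\qquad|\Pi_E\eta|\ge\frac k{200\sqrt{\mathcal I_\eta}}.\tag{17}
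$$

Now condition on the transcript and on $\eta$. This leaves the posterior of $w$ unchanged. Put $v=\Pi_E\eta/|\Pi_E\eta|$. The event $|\widehat\nu-\nu|\le\delta$ confines $\langle w,v\rangle$ to an interval of half-length $\delta/|\Pi_E\eta|$, whose center depends only on the part of $w$ orthogonal to $v$. By Lemma C.2, its conditional probability is at most $\delta\sqrt{v^\top\mathcal Jv}/|\Pi_E\eta|$. So the overall success probability is at most $0.02+C\delta\sqrt{\mathcal I_w\mathcal I_\eta/k^3}$. This proves (16).

It remains to choose the blocks. Suppose that $D\ge10L_0p$. Since every $\lambda_i^2\le1$, we can greedily select disjoint finite sets $I',I''\subseteq\{2,3,\dots\}$ with $D_{I'},D_{I''}\ge D/4$. Both are $p$-rich. To bound the score of one block, we condition on the parameters and noise of the other. These then act as internal randomness, and Lemma C.1 applies.

Take $B$ hidden on $I''$. By (13), $\mathcal I_\eta\lesssim p^2+\bar nN/D$. For $a$ we have two choices.

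- If $a$ is the first eigenvector of $\Sigma$, the likelihood score of $w$ is $\epsilon\sum_t\xi_tx_t'$. Hence $\mathcal I_w\lesssim p^2+\bar n$.
- If $a$ is hidden on $I'$, apply Lemma C.1 with $u_t=\epsilon(x_t^{(1)}+\langle w,x_t'\rangle)$ and $g_t=\epsilon x_t'$. This gives $\mathcal I_w\lesssim p^2+\bar n^2/D$.

Using the better choice in (16), we conclude that

$$
\mathcal R_\nu\gtrsim\frac1p\Big[1\wedge\frac{p^2}{\bar n}\Big(1+\frac D{\bar n}\Big)\Big]\Big[1\wedge\frac{p^2D}{\bar nN}\Big].\tag{18}
$$

For amortized procedures, take $\chi=0$ and let $B$ be a known isometry into unused coordinates. Then $E$ depends only on the simulations, which are independent of $\eta$. We can obtain (17) by applying Lemma C.2 to the prior of $\eta$, with $400k^2$ in place of $\mathcal I_\eta$. Therefore

$$
\mathcal R_\nu^{\rm am}\gtrsim\frac1p\Big[1\wedge\frac{p^2}{\bar n}\Big(1+\frac D{\bar n}\Big)\Big].\tag{19}
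$$

With $a$ known, the same argument gives $\mathcal R_\nu^{\rm am}\gtrsim p^{-1}\wedge(p/\bar n)$ for every $D$.

*Proof of Theorem 3.2(b).* If $D<10L_0p$, then $r_\nu\lesssim1\wedge N^{-1}$ and $r_\nu^{\rm am}\lesssim1\wedge(N^{-1}+p/\bar n)$. In this case (11) and the bound with $a$ known suffice.

Suppose now that $D\ge10L_0p$. Since $p\tau\le\bar n$,

$$
r_\nu\lesssim1\wedge\Big[\frac1N+\frac D{\bar nN}+\frac p{\bar n}\Big(1+\frac D{\bar n}\Big)\Big(1\wedge\frac{p^2D}{\bar nN}\Big)\Big].
$$

Moreover, $\bar n\ge n_0$ implies $(p^2/\bar n)(1+D/\bar n)\le2$. The three terms are therefore matched by (11), (14) and (18). For the amortized rate, use (19) in place of (18). When $p=1$, the nuisance term is dominated by the other terms, and (15) is not needed. ∎

#### C.2.4 Lower Bound on $\bar n$

We now prove part (c). Its hypothesis implies $D\ge10L_0p$. If $\bar n\le p\sqrt D$, the claims follow from (14) and (18). It remains to treat $\bar n\le cp^2$. By (11), we may assume that $p$ exceeds any given constant.

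Use (15) with $\chi=1$, whatever the value of $m$, so that the real data are pure noise. Let $a$ be the first eigenvector. Put $d=L_0k$, and place $B$ on coordinates $2,\dots,d+1$, with independent $\mathcal N(0,1/(2d))$ entries. Use noise variance $1/2$ on these coordinates. The singular values of $B$ lie in $[1/2,2]$ with probability at least $0.99$. The second block has the form (9), with

$$
s_i=1/d,\qquad u_t=\epsilon(x_t'-\eta),\qquad g_t=-\epsilon.
$$

As before, we condition on $w$ and on the noise of the first block when applying Lemma C.1.

The bound (13) is too weak here, since it allows the queries to point at $\eta$ from the start. We will stop the score before they do. Define

$$
\Lambda_t=\epsilon^2\sum_{l\le t}x_l'x_l'^\top,\qquad G_t=\Lambda_t(dI_k+\Lambda_t)^{-1},\qquad v_t=\eta^\top(I_k-G_t)\eta.
$$

The matrices $G_t$ increase from $0$ and are bounded by $I_k$. They satisfy

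$$
\mathrm{tr}\,G_n\le4\bar n/d,\qquad\|G_t-G_{t-1}\|\le4\epsilon^2/d\le1/4,
$$

where the second bound follows from the Sherman–Morrison formula. Thus $v_t$ decreases from $|\eta|^2$. It measures the part of $\eta$ that the queries have not explored. Put $v_\star=1/2000$.

**Lemma C.3.** *For every procedure,*

$$
\mathbb P\big(|\eta|^2\ge4v_\star,\ v_n<2v_\star\big)\lesssim\frac{\bar n}{k^2}+\frac{\sqrt{\bar n}}k.
$$

*Proof.* In the definition of $\Gamma_{t,i}$, restrict to vectors $H$ with $\langle H,\eta\rangle=1$. Then $g_l-H^\top u_l=-\epsilon\langle H,x_l'\rangle$, and so

$$
\Gamma_{t,i}\le\min_{\langle H,\eta\rangle=1}H^\top(\Lambda_t+dI_k)H=d/v_t.
$$

For fixed $\eta$, let $T$ be the last time $t\le n$ with $v_t>v_\star$, or $0$ if there is none. It is a stopping time, because $v_t$ is nonincreasing and $\mathcal F_{t-1}$-measurable. We have $\Gamma_{T,i}\le d/v_\star$ and $\sum_is_i^2=1/d$. Lemma C.1 gives

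$$
\mathbb E\big[|W_T|^2\mid\eta\big]\lesssim\bar n(1+|\eta|^2).\tag{20}
$$

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,v_\star]$ and equals $1$ on $[2v_\star,\infty)$. For a fixed transcript, define the vector field

$$
V(\eta)=\sum_{t\le n}\varphi(v_t)(G_t-G_{t-1})\eta.
$$

The matrix multiplying $\eta$ lies between $0$ and $I_k$. Hence $|V|\le|\eta|$ and $\langle\eta,V\rangle\ge0$. Since $\nabla v_t=2(I_k-G_t)\eta$, we also have

$$
|\mathrm{div}\,V|\lesssim(1+|\eta|^2)\,\mathrm{tr}\,G_n.
$$

The posterior score of $\eta$ is $W_n-400k\eta$. For each transcript, the likelihood and its gradient are bounded in $\eta$, and the prior is Gaussian. We may therefore integrate by parts to get

$$
400k\,\mathbb E\langle\eta,V\rangle=\mathbb E\,\mathrm{div}\,V+\mathbb E\langle V,W_n\rangle.
$$

For fixed $\eta$, only the terms with $t\le T$ contribute to $V$, so $V$ is $\mathcal F_T$-measurable. By optional stopping and (20), $\mathbb E\langle V,W_n\rangle=\mathbb E\langle V,W_T\rangle\lesssim\sqrt{\bar n}$. Consequently,

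$$
\mathbb E\langle\eta,V\rangle\lesssim\bar n/k^2+\sqrt{\bar n}/k.
$$

On the event in the statement, let $t$ be the last time with $v_t\ge2v_\star$. Each step lowers $v$ by at most $|\eta|^2/4$, so $v_t\le2v_\star+|\eta|^2/4$. It follows that

$$
\langle\eta,V\rangle=\sum_l\varphi(v_l)(v_{l-1}-v_l)\ge|\eta|^2-v_t\ge v_\star.
$$

Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.2(c).* For large $k$, the quantity $|\eta|^2$ concentrates at $1/400>4v_\star$. If $\bar n\le2cp^2$ and $c$ is small, Lemma C.3 therefore gives $v_n\ge2v_\star$ with probability at least $0.98$.

Consider $\nu$ first. The posterior of $w$ is Gaussian, with covariance $(400kI_k+\Lambda_n)^{-1}\succeq(dI_k+\Lambda_n)^{-1}$. Given the transcript and $\eta$, the parameter $\nu=-\langle w,\eta\rangle$ is thus Gaussian with variance at least $v_n/d$. This variance is $\gtrsim1/p$ with probability at least $0.98$. Hence $\mathcal R_\nu\gtrsim1/p$.

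Next consider an estimate $\widehat\eta$, which we may assume has norm at most $1$. Append $\lceil2d/(v_\star\epsilon^2)\rceil$ queries at $(0,\widehat\eta)$. This increases $\bar n$ by $O(p)$, so the extended procedure has $\bar n\le2cp^2$ for large $p$. Its final design satisfies $\Lambda_n\succeq(2d/v_\star)\widehat\eta\widehat\eta^\top$, and hence $\widehat\eta^\top(I_k-G_n)\widehat\eta\le v_\star/2$. Therefore

$$
v_n\le2|\eta-\widehat\eta|^2+v_\star.
$$

It follows that $|\eta-\widehat\eta|^2\ge v_\star/2$ with probability at least $0.98$. Hence $\mathcal R_\theta\gtrsim1$. ∎

## D Proofs from Section 3.3

*Proof of Corollary 3.3.* For $\bar n\gtrsim n_0$ and small $\delta$, the last two conditions together are equivalent to $r_\nu\lesssim\delta^2$. Sufficiency follows from Theorem 3.1(b). For necessity, Theorem 3.2(c) forces $\bar n\gtrsim n_0$. Multiplying $n$ by a constant cannot increase the risk, and changes $r_\nu$ by at most a constant factor. We may thus assume that $\bar n\ge n_0$ and apply Theorem 3.2(b). ∎

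*Proof of Proposition 3.4.* Let $a$ be the first eigenvector. Let $B$ be a hidden column on a $1$-rich set $I\subseteq\{2,3,\dots\}$ with $D_I\ge D/4$. Draw $\eta\sim\pi_1$, and take

$$
F(x)=\epsilon\big(a(x^{(1)}+\sigma x'/2),\;\sigma B(x'-\chi\eta)\big),\qquad\nu=-\sigma\eta/2.
$$

This instance belongs to the class with probability at least $0.98$. The first block carries no information. The second is (12) with one parameter and with $\sigma\epsilon$ in place of $\epsilon$. By the proof of (14), the squared error for $\eta$ is $\gtrsim1\wedge D/(\sigma^4\bar nN)\gtrsim1$. Multiplying by $\sigma^2/4$ gives the claim. ∎

## E Limitations and Future Directions

Several questions remain. The upper and lower bounds on the burn-in differ by a factor $\log(2p)$, and the lower bound assumes that the leading eigenvalues are comparable. Below the burn-in we prove only $\mathcal R_\nu\gtrsim1/p$, so the feasible region for $\delta\gg p^{-1/2}$ is not fully determined. For nonlinear simulators, Theorem 3.1(c) attains the optimal rate for $\nu$, but we do not claim that its sample size conditions are optimal.

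Our hard instances are Gaussian, and it would be useful to transfer the lower bounds to bounded densities. Finally, Proposition 3.4 shows that weak systematics lead to different rates. Determining the minimax error for an arbitrary profile of singular values is a natural next problem.
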